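# On Spatial Adaptation When the Order of the Estimate Is Free

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ideal window of Goldenshluger and Nemirovski is defined for local polynomial estimates of a fixed order. We let an oracle choose both the window and the order at every point, with no bound on the order and no assumption on the signal, and we find the price of matching this oracle in $L_q$-risk. Namely: 1) for $1\le q\le2$ the price is an absolute constant; 2) for $2<q\le\infty$ it is of order $\sqrt{\ln n}$, and one estimate attains it for all $q$; 3) these bounds cannot be obtained by integrating a local one, since at a single point the price is at least of order $n^{1/4}$. If the oracle may also use one-sided windows, the price is polynomial in $n$ for every $q>2$. The upper bounds rest on a stopping argument for divided differences.

## 1 Introduction

Consider the regression model

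$$y(x)=f(x)+\xi(x),\qquad x\in\Gamma=\{0,\dots,n\},$$

with independent $\mathcal N(0,1)$ errors. The integer $x$ stands for the point $x/n$ of $[0,1]$. A *signal* is an arbitrary function $f:\Gamma\to\mathbf R$. Intervals and windows are sets of consecutive integers, and $|W|$ is the cardinality of $W$.

A fit by polynomials of degree $<k$ on a window $W$ centered at $x$ has two errors at $x$. The dynamic error is measured by

$$\omega_k(f,W)=\min_{\deg p<k}\ \max_{u\in W}|f(u)-p(u)|,$$

and the stochastic error by $\sqrt{k/|W|}$ (see Remark 1). For $\kappa\ge1$ put

$$\rho^\kappa_f(x)=\min_{k,\,W}\Big\{\omega_k(f,W)+\kappa\sqrt{k/|W|}\Big\},\tag{1}$$

where the minimum is over all $k\ge1$ and all windows $W\subset\Gamma$ centered at $x$. We call $\rho_f=\rho_f^1$ the *ideal risk*. Note that $\rho_f^\kappa=\kappa\rho_{f/\kappa}\le\kappa\rho_f$.

Goldenshluger and Nemirovski [12] keep $k$ fixed. Their rule, which intersects confidence intervals along growing windows, attains the fixed-order version of (1) with $\kappa\asymp\sqrt{\ln n}$ at all points, up to a factor depending on $k$. Global bounds follow by integration. In Section 7.1 of [12] the authors note that raising the order only changes such factors, but that these factors matter in practice. They therefore combine several orders heuristically.

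This suggests treating the order exactly like the window. *How well can one match an oracle that chooses both at every point, when no constant may depend on the order?*

To avoid boundary effects we use, as in [12], two concentric segments, $\Delta=\Gamma\cap[3n/8,5n/8]$ and $\Delta_0=\Gamma\cap[n/4,3n/4]$. Let $\|g\|_{q,A}=(n^{-1}\sum_{x\in A}|g(x)|^q)^{1/q}$, with the usual meaning for $q=\infty$. The *price* of the oracle is

$$\pi_q(n)=\inf_{\hat f}\ \sup_f\ \frac{\big(\mathcal E\|\hat f-f\|^2_{q,\Delta}\big)^{1/2}}{\|\rho_f\|_{q,\Delta_0}},$$

where $\mathcal E$ denotes expectation and the supremum is over all signals. We prove that

$$\pi_q(n)\asymp\begin{cases}1,&1\le q\le2,\\ \sqrt{\ln n},&2<q\le\infty.\end{cases}\tag{2}$$

The constants in the upper bounds are absolute. In contrast, the price at a single point is at least of order $n^{1/4}$.

Pointwise selection of a window goes back to Lepskii [14]. The spatially adaptive procedures of [7, 12, 17] use a fixed order or kernel and pay a logarithmic factor, as does wavelet shrinkage relative to its own oracle [8]. Lepski [15] selects a variable bandwidth globally and removes the logarithm from the minimax rates. His kernel is fixed, and the bandwidth functions range over a restricted class. The general rule of [11] admits large families of kernels, but its benchmark contains the bias at neighboring points, which (1) does not control.

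Data-driven orders were proposed by Fan and Gijbels [10] and by Hall and Racine [13]. Adaptation to global classes of infinite smoothness is studied in [9, 16]. The closest oracle inequalities known to us are those of Bertin, Klutchnikoff and Ouimet [4] and Bertin and Klutchnikoff [3] for densities. There the degree is a prescribed function of the bandwidth, so that selection runs along one chain. In (1) the two parameters are unrelated and may change arbitrarily from point to point.

We borrow three devices. Taking the simplest signal compatible with the data goes back to Nemirovskii [18]. Our final selection step is the rule of [12]. The removal of a logarithm by counting trees is familiar from model selection [1, 5]. The new ingredient is Proposition 1.

Section 2 describes the idea. Section 3 studies a family of linear estimates of very high order. Section 4 constructs the estimate that serves all $q$, and Section 5 removes the logarithm for $q\le2$. Section 6 contains the lower bounds, and Section 7 some concluding remarks.

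Throughout, $n\ge512$. The letters $C,c$ denote positive absolute constants, which may change from line to line. We write $|\cdot|_1$, $|\cdot|_2$ for the unnormalized $\ell_1$ and $\ell_2$ norms.

## 2 The idea

The obstacle is that a polynomial of high degree may oscillate on a short stretch much faster than its degree suggests. This is the phenomenon of superoscillation [2]. For example,

$$P(x)=\prod_{j=1}^m\Big(1-\frac{(x-x_0)^2}{j^2}\Big)\tag{3}$$

equals $1$ at $x_0$ and vanishes at the $2m$ nearest points. A long window with a high order says that the value at $x_0$ is $1$. A short window with order zero says that it is $0$. Both fits have small variance, and only one observation can decide between them. Thus the ideal pair at $x_0$ alone carries too little information, and we must use the ideal pairs at other points.

Assume for the moment that every point $t$ has a centered window of radius at least $k_ts$, on which $f$ is within $\varepsilon$ of a polynomial of degree $<k_t$. The step $s$ is common to all points, while the $k_t$ are arbitrary. On a progression $t_0,\dots,t_K$ with step $s$ form the normalized difference

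$$\nabla^Kf=2^{-K}\sum_{j=0}^K(-1)^j\binom Kjf(t_j).$$

We claim that $|\nabla^Kf|\le\varepsilon$ whenever $K\ge k_{t_j}$ for all $j$. If $k_{t_j}=K$ for some $j$, the window of $t_j$ contains the whole progression, and the claim is clear. Otherwise $\nabla^Kf$ is half the difference of two expressions of order $K-1$, and induction applies.

Thus one difference of very high order is small, whatever the orders $k_t$ are and however large $f$ is. After a suitable change of the nodes it can be solved for $f(x)$. This gives a linear estimate with bias $O(\varepsilon)$ and variance $O(1/s)$, and only $s$ remains to be chosen.

Now suppose that some points have no such window. Their influence on the bias is unbounded and reaches far away. However, the same induction shows that this influence lies in a linear space whose dimension is at most the number of bad cells of length $s$. Such a component can be estimated from the data. The errors made in doing so spoil a set of points not much larger than the bad set itself. We do not know where these points are, but a global risk depends only on their number.

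## 3 Linear estimates of high order

### 3.1 The weights

Let $X=\{t_0<\dots<t_m\}\subset\mathbf Z$, $m\ge1$. We call the intervals $[t_{j-1},t_j)$ the *blocks* of $X$. Put

$$\Omega(t)=\prod_{j}(t-t_j),\qquad a_X(u)=\sum_{t\in X,\ t>u}\frac1{\Omega'(t)}.$$

Then $\langle a_X,f\rangle$ is the divided difference on $X$ of the primitive $t\mapsto\sum_{t_0\le u<t}f(u)$. Hence $a_X$ vanishes outside $[t_0,t_m)$, is constant on blocks, and annihilates polynomials of degree $<m-1$. For $m=1$ it is the average over the only block.

For $m\ge2$ the classical recurrence for divided differences (see [6]) reads

$$(t_m-t_0)\,a_X=a_{X\setminus t_0}-a_{X\setminus t_m}.$$

By induction, $a_X$ has sign $(-1)^{m-j}$ on the $j$th block, and the two terms on the right never cancel. Writing $\bar a_X=a_X/|a_X|_1$, we obtain

$$\bar a_X=p\,\bar a_{X\setminus t_0}-(1-p)\,\bar a_{X\setminus t_m},\qquad p=p(X)\in(0,1).\tag{4}$$

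The alternation of signs also gives

$$|a_X(t-1)|+|a_X(t)|=1/|\Omega'(t)|,\qquad t\in X.\tag{5}$$

For a power of two $s$, an *$s$-cell* is an interval $[is,(i+1)s)$, $i\in\mathbf Z$. These are the *dyadic intervals*. Given a point $x$, a power of two $s\ge16$ and an integer $J\ge2$, let $i=\lfloor x/s\rfloor$ and

$$X=\{(i+j)s:\ 1-J\le j\le J,\ j\ne0,1\}\ \cup\ \{x-\tfrac s2,\ x,\ x+1,\ x+1+\tfrac s2\}.\tag{6}$$

This set lies in $[x-Js,x+Js]$ and has $2J+1$ blocks, each of length at most $3s/2$. Five *special* blocks, one of which is $\{x\}$, fill the $s$-cell of $x$ and its two neighbors. All other blocks are $s$-cells. Put

$$\alpha(x,u)=-a_X(u)/a_X(x)\quad(u\ne x),\qquad\alpha(x,x)=0.$$

The linear estimate $\sum_u\alpha(x,u)y(u)$ of $f(x)$ is unbiased for polynomials of degree $<2J$.

**Lemma 1.** *Uniformly in $x$, $s$ and $J$,*

$$|\alpha(x,u)|\le Cs^{-1}(1+|u-x|/s)^{-2}.$$

**Proof.** $1^0$. We may assume that $0\le x<s$. Only ratios of values of $\Omega'$ matter, so we rescale $\Omega$ to $Q(t/s)R(t)$. Here $R$ is the monic quartic vanishing at the last four nodes in (6), and

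$$Q(z)=\prod_{j=2}^J\Big(1-\frac{z(z-1)}{j(j-1)}\Big).$$

On $[-\frac12,\frac32]$ we have $-\frac14\le z(z-1)\le\frac34$. Since $\sum_{j\ge2}1/(j(j-1))=1$, it follows that $\frac14\le Q\le e^{1/4}$ there. Consequently

$$|\Omega'(x)|\le e^{1/4}\,\tfrac s2\big(\tfrac s2+1\big),\qquad |\Omega'(t)|\ge\tfrac14\,\tfrac s2\big(\tfrac s2+1\big)(s+1)\quad\text{for }t=x-\tfrac s2,\ x+1+\tfrac s2.\tag{7}$$

$2^0$. For $2\le j\le J$,

$$|Q'(j)|=\frac{(J+j-1)!\,(J-j)!}{j(j-1)\,J!\,(J-1)!}\ge\frac1{j^2},\qquad|R(js)|\ge(js/4)^4.$$

Thus $|\Omega'(js)|\ge cs^3j^2$. The negative multiples of $s$ are handled by the reflection $t\mapsto s-t$. Together with (7), this yields

$$|\Omega'(x)/\Omega'(t)|\le Cs^{-1}(1+|t-x|/s)^{-2},\qquad t\in X\setminus\{x,x+1\}.\tag{8}$$

$3^0$. By (5), (7) and $s\ge16$,

$$|a_X(x)|\ge\frac1{|\Omega'(x)|}-\frac1{|\Omega'(x-s/2)|}\ge\frac1{2|\Omega'(x)|}.$$

Every block other than $\{x\}$ is bounded by a node $t\notin\{x,x+1\}$. On this block $|a_X|\le1/|\Omega'(t)|$ by (5), and (8) completes the proof. ∎

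**Remark 1.** The ideal risk is attainable, up to an absolute factor, when the ideal pair is known. Let $W$ have radius $N$. If $N\ge32k$, take $J=2k$ and the largest power of two $s\le N/J$. Otherwise take the estimate $y(x)$. By Lemma 1, the root mean square error is at most $C(\omega_k(f,W)+\sqrt{k/|W|})$.

Conversely, for odd $k$ and $N\ge1$ the function

$$\phi(t)=\frac{\sin(k\arcsin(t/N))}{kt/N}\tag{9}$$

is a polynomial of degree $k-1$. It satisfies $\phi(0)=1$ and $|\phi(t)|\le\min\{1,N/(k|t|)\}$ on $[-N,N]$, so that $\sum_{|t|\le N}\phi^2(t)\le C(1+N/k)$. By the Cauchy–Schwarz inequality, any weights on $W$ that reproduce polynomials of degree $<k$ at the center have Euclidean norm at least $c\min\{1,\sqrt{k/|W|}\}$. In particular, this is the exact order of the index of the least squares estimate of [12], uniformly in $k$.

### 3.2 The bias

Let $H$ be the largest power of two not exceeding $n/32$, and let $\mathcal S=\{16,32,\dots,H\}$. Let $U$ be the union of the $H$-cells that meet $\Delta+[-2H,2H]$. Then $U\subset\Delta_0$. From now on, dyadic intervals are contained in $U$ and have length at most $H$. For such an interval $I$, let $9I$ be $I$ extended by $4|I|$ on each side, so that $9I\subset\Gamma$.

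For $s\in\mathcal S$ and $x\in\Delta$ we use (6) with $J=2H/s$. All blocks then lie in $U$. Put

$$L_sf(x)=\sum_u\alpha(x,u)f(u),\qquad T_sf(x)=f(x)-L_sf(x)=\frac{\langle a_X,f\rangle}{a_X(x)}.$$

Put also $L_1f(x)=f(x)$ and $T_1=0$.

By Lemma 1, the rows of $L_s$ have Euclidean norm at most $Cs^{-1/2}$. Moreover, $|L_sf(x)|$ is at most $C$ times the Hardy–Littlewood maximal function of $f$ at $x$. The maximal theorem in $\ell_2$ therefore gives, for any choice of steps $s(x)\in\{1\}\cup\mathcal S$,

$$\sum_{x\in\Delta}\big(|L_{s(x)}f(x)|^2+|T_{s(x)}f(x)|^2\big)\le C|f|_2^2.\tag{10}$$

**Definition 1.** *Let $s\in\mathcal S$. A dyadic interval $I$ is $s$-regular for $f$ if $|I|\ge s$ and $\omega_{|I|/s}(f,9I)\le s^{-1/2}$. Let $s_f(I)$ be the largest such $s$, or $1$ if there is none. For $x\in U$ put $s_f(x)=\max_{I\ni x}s_f(I)$.*

An $s$-regular interval is also regular for all smaller steps in $\mathcal S$.

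**Lemma 2.** *For every $f$ and every $x\in U$, $\ s_f(x)^{-1/2}\le40\rho_f(x)$.*

**Proof.** Write $\rho=\rho_f(x)$. We may assume that $\rho^{-2}\ge1536$, since otherwise $40\rho\ge1$. Let $(k,W)$ be the ideal pair at $x$, and let $N\le n/2$ be the radius of $W$.

Let $s\ge16$ be the largest power of two not exceeding $\rho^{-2}/96$. Since $\rho^2\ge k/(2N+1)$, we have $ks\le N/32$. Take the dyadic interval $I\ni x$ with $ks\le|I|<2ks$. Then $|I|\le H$ and $9I\subset W$, so that

$$\omega_{|I|/s}(f,9I)\le\omega_k(f,W)\le\rho\le s^{-1/2}.$$

Hence $s_f(x)\ge s\ge\rho^{-2}/192$. ∎

**Definition 2.** *An $s$-family is a set $\mathcal W$ of dyadic intervals of length at least $s$. Let $G(\mathcal W)$ be their union. The $s$-cells of $U\setminus G(\mathcal W)$ are called bad, and $b(\mathcal W)$ is their number. A signal obeys $\mathcal W$ if all intervals of $\mathcal W$ are $s$-regular for it.*

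**Proposition 1.** *To every $s\in\mathcal S$ and every $s$-family $\mathcal W$ one can assign a linear space $V(\mathcal W)$ of functions on $\Delta$ with the following properties.*

(i) *$\dim V(\mathcal W)\le b(\mathcal W)$.*

(ii) *If $f$ obeys $\mathcal W$, then there is $v\in V(\mathcal W)$ such that*

$$|T_sf(x)-v(x)|\le Cs^{-1/2},\qquad x\in\Delta\cap G(\mathcal W).$$

(iii) *For given $s$ and $b(\mathcal W)=b$, the pair $(G(\mathcal W),V(\mathcal W))$ takes at most $n^{10b}$ values.*

**Proof.** $1^0$. Fix $x\in\Delta\cap G(\mathcal W)$ and the corresponding set $X$. A *run* is a set $Y$ of at least two consecutive nodes of $X$. A run with $k+1$ blocks is *covered* if these blocks lie in $9I$ for some $I\in\mathcal W$ with $|I|=ks$. In this case $a_Y$ annihilates polynomials of degree $<k$. So for every $f$ obeying $\mathcal W$,

$$|\langle\bar a_Y,f\rangle|\le\omega_k(f,9I)\le s^{-1/2}.\tag{11}$$

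Starting from $X$, apply (4) repeatedly to every run that is not covered and has more than one block. This represents $\bar a_X$ as a sum over paths. Each step of a path deletes the first or the last block, and the path stops at a covered run or at a single block. A path ending at $Y$ contributes a multiple of $\bar a_Y$. By (4), the absolute values of the coefficients sum to $1$.

$2^0$. We claim that if a path ends at a single block $B$, then $B$ is a bad cell.

Suppose not. Then $B$ is either a cell in $G(\mathcal W)$ or a special block. Since $x\in G(\mathcal W)$, in both cases $B\subset I+[-s,s]$ for some $I\in\mathcal W$. Put $k=|I|/s$. As $2\le k+1\le2J+1$, the path passed through a run with $k+1$ blocks, one of which is $B$. The total length of these blocks is at most $\frac32s(k+1)\le3|I|$. They therefore lie in $9I$, and the path would have stopped there. This proves the claim.

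$3^0$. By Lemma 1, $|a_X|_1\le C|a_X(x)|$. Hence $1^0$, $2^0$ and (11) give

$$\Big|T_sf(x)-\sum_{B\text{ bad}}c_B(x)\,\bar f_B\Big|\le Cs^{-1/2}.$$

Here $\bar f_B$ is the mean of $f$ on $B$, and $c_B(x)$ is $|a_X|_1/a_X(x)$ times the sum of the coefficients of the paths ending at $B$. The functions $c_B$ do not depend on $f$. Extend them by zero to the rest of $\Delta$, and let $V(\mathcal W)$ be their span. This proves (i) and (ii).

$4^0$. Every run on a path to $B$ contains $B$. Whether such a run is covered depends only on the intervals $I\in\mathcal W$ with $B\subset9I$. There are at most nine candidates of each length, and at most $\log_2n$ lengths. So the pair $(G(\mathcal W),V(\mathcal W))$ is determined by the bad cells, for which there are at most $n^b$ choices, and by $9b\log_2n$ further bits. This proves (iii). ∎

## 4 The estimate

### 4.1 Construction

Put $\kappa=6\sqrt{\ln n}$. For each integer $b\ge0$, let $\mathcal T_b$ consist of the following test vectors:

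* the rows of $L_s$, for $s\in\{1\}\cup\mathcal S$;
* the vectors $T_s^{\top}\mathbf 1_E$ with
$$E=\{x\in\Delta\cap G(\mathcal W)\cap G(\mathcal W'):\ v(x)>1\},$$
where $s\in\mathcal S$, the $s$-families $\mathcal W,\mathcal W'$ satisfy $b(\mathcal W)+b(\mathcal W')=b$, and $v\in V(\mathcal W)+V(\mathcal W')$.

The set of admissible residuals is

$$\Xi=\big\{z\in\mathbf R^\Gamma:\ |\langle w,z\rangle|\le\kappa\sqrt{b+1}\,|w|_2\ \text{ for all }b\ge0,\ w\in\mathcal T_b\big\}.$$

For $s\in\mathcal S$, consider the pairs $(g,\mathcal W)$ such that $y-g\in\Xi$ and $g/\kappa$ obeys the $s$-family $\mathcal W$. One such pair is $(y,\emptyset)$. Choose a pair with the least $b(\mathcal W)$, and call its signal $g_s$. For a fixed $\mathcal W$ the feasible $g$ form a polyhedron. Taking the first optimal $\mathcal W$ in a fixed list, and then the $g$ of least Euclidean norm, makes the choice Borel. Put also $g_1=y$.

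At every $x\in\Delta$ form the segments

$$\mathcal I_s(x)=\big[g_s(x)-C_*\kappa s^{-1/2},\ g_s(x)+C_*\kappa s^{-1/2}\big],\qquad s\in\{1\}\cup\mathcal S.$$

The absolute constant $C_*\ge1$ is fixed in the proof below. Find the largest $s$ for which $\bigcap_{s'\le s}\mathcal I_{s'}(x)$ is nonempty, and let $\hat f(x)$ be the midpoint of this intersection.

### 4.2 Main result

**Theorem 1.** *The event $\{\xi\in\Xi\}$, which does not depend on $f$, has probability at least $1-n^{-4}$. On this event, for all signals $f$ and all $q\in[1,\infty]$,*

$$\|\hat f-f\|_{q,\Delta}\le C\|\rho^\kappa_f\|_{q,\Delta_0}.$$

**Proof.** $1^0$. We first count the test vectors. Replacing $v$ by $(1-\epsilon)v$ with a small $\epsilon>0$, we may assume in the definition of $E$ that $v$ never equals $1$. For given $\mathcal W,\mathcal W'$, the sets $E$ then correspond to regions cut out by at most $|\Delta|$ hyperplanes in a space of dimension at most $b$. There are at most $(|\Delta|+1)^b\le n^b$ such regions.

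Using Proposition 1(iii), and counting the choices of $s$ and the splittings of $b$, we obtain

$$|\mathcal T_b|\le n^2+n(b+1)n^{11b}\le n^{12(b+1)}.$$

Hence

$$P\{\xi\notin\Xi\}\le2\sum_{b\ge0}n^{12(b+1)}e^{-\kappa^2(b+1)/2}\le n^{-4}.$$

$2^0$. Assume from now on that $\xi\in\Xi$, and write $s(x)=s_{f/\kappa}(x)$. We show that, for a suitable $C_*$,

$$\big|\{x\in\Delta:\ f(x)\notin\mathcal I_s(x)\}\big|\le C\,\big|\{x\in U:\ s(x)<s\}\big|,\qquad s\in\mathcal S.\tag{12}$$

Let $\mathcal W$ consist of all intervals that are $s$-regular for $f/\kappa$, and let $b=b(\mathcal W)$. The set on the right of (12) has $sb$ points. The pair $(f,\mathcal W)$ is feasible, so the selected pair $(g_s,\mathcal W')$ satisfies $b(\mathcal W')\le b$. Therefore the set

$$G=\Delta\cap G(\mathcal W)\cap G(\mathcal W')$$

misses at most $2sb$ points of $\Delta$.

The error $d=g_s-f$ is a difference of two elements of $\Xi$. Thus $|L_sd|\le C\kappa s^{-1/2}$ on $\Delta$. Apply Proposition 1(ii) to $f/\kappa$ and to $g_s/\kappa$. This gives an absolute constant $C_1$ and a function $v\in V(\mathcal W)+V(\mathcal W')$ with

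$$|T_sd-v|\le C_1\kappa s^{-1/2}\quad\text{on }G.$$

Let $E$ be either of the two sets $\{x\in G:\pm v(x)>(C_1+1)\kappa s^{-1/2}\}$. Then $T_s^\top\mathbf 1_E\in\mathcal T_{b'}$ for some $b'\le2b$, and $|T_s^\top\mathbf 1_E|_2\le C|E|^{1/2}$ by (10). Consequently

$$\kappa s^{-1/2}|E|\le|\langle T_sd,\mathbf 1_E\rangle|\le C\kappa\sqrt{2b+1}\,|E|^{1/2}.$$

For $b\ge1$ this gives $|E|\le Csb$. For $b=0$ we have $v=0$, so $E$ is empty.

At the points of $G$ outside these two sets,

$$|d|\le|L_sd|+|T_sd|\le C_*\kappa s^{-1/2}$$

with an absolute constant $C_*\ge1$. This proves (12).

$3^0$. We have $f(x)\in\mathcal I_1(x)$, because $|\xi(x)|\le\kappa$. Suppose that $s$ is the smallest step with $f(x)\notin\mathcal I_s(x)$. Then $f(x)$ and $\hat f(x)$ both belong to the segment of the preceding step, and that step is at least $s/16$. So

$$|\hat f(x)-f(x)|\le8C_*\kappa s^{-1/2}.$$

If there is no such $s$, the error is at most $2C_*\kappa H^{-1/2}$. Using (12) and $s(x)\le H$, we get for $q<\infty$

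$$\sum_{x\in\Delta}|\hat f(x)-f(x)|^q\le(8C_*\kappa)^q\Big(|\Delta|H^{-q/2}+C\sum_{x\in U}\ \sum_{s\in\mathcal S,\ s>s(x)}s^{-q/2}\Big)\le(C\kappa)^q\sum_{x\in U}s(x)^{-q/2}.$$

By Lemma 2, $\kappa s(x)^{-1/2}\le40\rho_f^\kappa(x)$. This proves the bound for finite $q$, and the case $q=\infty$ follows by passing to the limit. ∎

**Corollary 1.** *For all $f$ and all $q\in[1,\infty]$,*

$$\big(\mathcal E\|\hat f-f\|_{q,\Delta}^2\big)^{1/2}\le C\|\rho_f^\kappa\|_{q,\Delta_0}\le C\sqrt{\ln n}\,\|\rho_f\|_{q,\Delta_0}.$$

**Proof.** We always have $\hat f(x)\in\mathcal I_1(x)$, so the error never exceeds $C_*\kappa+\max|\xi|$. By the Cauchy–Schwarz inequality, the event $\xi\notin\Xi$ contributes at most $C\kappa^2n^{-2}$ to the squared risk. It remains to note that $\rho_f^\kappa\ge\kappa(n+1)^{-1/2}$. ∎

**Remark 2.** For $q=\infty$ one may simply take $g_s=L_sy$. Indeed, for $s\le\min_Us_{f/\kappa}$ there are no bad cells. Proposition 1 then gives $|L_sy-f|\le C\kappa s^{-1/2}$ on $\Delta$ whenever $\xi\in\Xi$, and step $3^0$ applies. So in the uniform norm the oracle is matched in polynomial time, by applying the rule of [12] to the estimates $L_sy$.

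## 5 Global risks with $q\le2$

For the weaker accuracy measures the logarithm can be removed entirely.

**Theorem 2.** *For every $q\in[1,2]$ there is an estimate $\hat f_q$ such that, for all signals $f$,*

$$\big(\mathcal E\|\hat f_q-f\|^2_{q,\Delta}\big)^{1/2}\le C\|\rho_f\|_{q,\Delta_0}.$$

**Proof.** $1^0$. We first encode the steps and windows of a signal economically. Let $\sigma\in\{1,2,4,\dots,H\}$.

For each power of two $s$, the set $\{s_f\ge s\}\subset U$ is a union of $s$-cells. Hence $U$ is partitioned into the $\sigma$-cells of $\{s_f<\sigma\}$ and, for $s\ge\sigma$, the $s$-cells of $\{s_f=s\}$. The number of cells in this partition is

$$D_\sigma(f)=\sum_{x\in U}\frac1{\max\{s_f(x),\sigma\}}.$$

These cells are the leaves of a binary forest whose roots are the $H$-cells of $U$. *Flag* the leaves contained in $\{s_f<\sigma\}$. *Mark* a dyadic interval $I$ if

$$s_f(I)=\min_{x\in I}s_f(x)\ge\max\{\sigma,16\}.$$

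A marked interval contains the leaf of a point at which this minimum is attained. It is therefore a node of the forest, and $s_f(I)$ is the length of its shortest leaf. We call the forest, with its flags and marks, the *$\sigma$-sketch* of $f$.

For $s\in\mathcal S$ with $s\ge\sigma$, let $\mathcal W_s(f)$ consist of the marked intervals whose shortest leaf has length at least $s$. This $s$-family is determined by the sketch, and $f$ obeys it. Moreover,

$$G(\mathcal W_s(f))=\{s_f\ge s\}.$$

Indeed, if $s_f(x)\ge s$, then any interval $I\ni x$ with $s_f(I)=s_f(x)$ is marked. Consequently

$$\sum_{s\in\mathcal S,\ s\ge\sigma}b(\mathcal W_s(f))=\sum_{x\in U}\ \sum_{\substack{s\in\mathcal S,\ s\ge\sigma\\ s>s_f(x)}}\frac1s\le2D_\sigma(f).\tag{13}$$

A node is internal, an unflagged leaf or a flagged leaf, and it is either marked or not. A pair of sketches with $D$ leaves in total has fewer than $2D$ nodes. It is determined by the list of their types in depth-first order. So there are at most $36^D$ such pairs.

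$2^0$. Take the $\sigma$-sketches of two signals $f,g$, and put

$$D=D_\sigma(f)+D_\sigma(g),\qquad s(x)=\min\{s_f(x),s_g(x)\},\qquad G_\sigma=\{x\in\Delta:\ s(x)\ge\sigma\}.$$

Note that $\sum_{x\in G_\sigma}1/s(x)\le D$.

Let $\mathbf L$ and $\mathbf T$ be the matrices whose row $x\in G_\sigma$ is row $x$ of $L_{s(x)}$ and of $T_{s(x)}$, respectively. For $s\in\mathcal S$ with $s\ge\sigma$, restrict the space $V(\mathcal W_s(f))+V(\mathcal W_s(g))$ to $\{x\in\Delta:s(x)=s\}$. Let $\mathbf V\subset\mathbf R^{G_\sigma}$ be the direct sum of these restrictions. By (13), $\dim\mathbf V\le2D$. Let $\Pi$ be the orthogonal projector onto $\mathbf V$, and set

$$A=\mathbf L+\Pi\mathbf T.$$

The matrix $A$ depends only on the pair of sketches. By (10) and the bound on the rows of $L_s$, its operator and Hilbert–Schmidt norms satisfy

$$\|A\|\le C_0,\qquad\|A\|_{HS}\le\|\mathbf L\|_{HS}+\sqrt{2D}\,\|\mathbf T\|\le C_0\sqrt D,\tag{14}$$

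with an absolute constant $C_0$.

Let $d=g-f$. On $G_\sigma$ we have $d-Ad=\mathbf Td-\Pi\mathbf Td$. By Proposition 1(ii), $\mathbf Td$ differs from an element of $\mathbf V$ by at most $Cs(x)^{-1/2}$ at each $x\in G_\sigma$. Therefore

$$\sum_{x\in G_\sigma}d^2(x)\le2|Ad|_2^2+CD.\tag{15}$$

$3^0$. For $z\in\mathbf R^\Gamma$ define

$$\Theta(z)=\max\big(|Az|_2-5C_0\sqrt D\big)_+,$$

where the maximum is over all pairs of sketches with a common $\sigma$. By (14) and Gaussian concentration,

$$P\{|A\xi|_2>C_0\sqrt D+C_0t\}\le e^{-t^2/2},\qquad t\ge0.$$

Summing over the pairs of sketches gives

$$P\{\Theta(\xi)>C_0t\}\le\sum_{D\ge1}36^De^{-(4\sqrt D+t)^2/2}\le e^{-t^2/2}.\tag{16}$$

Since $d=(y-f)-(y-g)$, inequality (15) implies that, for all $f$, $g$ and $\sigma$,

$$\sum_{x\in G_\sigma}d^2(x)\le C\big[D_\sigma(f)+D_\sigma(g)+\Theta^2(y-f)+\Theta^2(y-g)\big].\tag{17}$$

$4^0$. We now pass from squares to $q$th powers. Put $\gamma=1-q/2$, $w_1=1$, and $w_\sigma=\sigma^\gamma-(\sigma/2)^\gamma$ for $\sigma\ge2$. Then $0\le w_\sigma\le\sigma^\gamma$ and $\sum_{\sigma\le s}w_\sigma=s^\gamma$. Considering separately the cases $|d(x)|\le s(x)^{-1/2}$ and $|d(x)|>s(x)^{-1/2}$, we see that

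$$|d(x)|^q\le s(x)^{-q/2}+d^2(x)\sum_{\sigma\le s(x)}w_\sigma.\tag{18}$$

Furthermore,

$$\sum_\sigma w_\sigma D_\sigma(f)\le\sum_{x\in U}\Big(s_f(x)^{\gamma-1}+\sum_{\sigma>s_f(x)}\sigma^{\gamma-1}\Big)\le C\sum_{x\in U}s_f(x)^{-q/2}.$$

Sum (18) over $x\in\Delta$ and apply (17) for each $\sigma$. The result is

$$\sum_{x\in\Delta}|g(x)-f(x)|^q\le C\big[\Psi(f)+\Psi(g)\big],\tag{19}$$

where

$$\Psi(g)=\sum_{x\in U}s_g(x)^{-q/2}+H^\gamma\,\Theta^2(y-g).$$

$5^0$. Let $\hat f_q$ be a signal with $\Psi(\hat f_q)\le2\inf\Psi$. The first term of $\Psi$ takes finitely many positive values, and the second is continuous. So the infimum can be taken over a countable set independent of $y$, and a Borel choice of $\hat f_q$ exists.

Since $\sum_Us_f^{-q/2}\ge H^\gamma$, inequality (19) gives

$$\sum_{x\in\Delta}|\hat f_q(x)-f(x)|^q\le C\Psi(f)\le C\big(1+\Theta^2(\xi)\big)\sum_{x\in U}s_f(x)^{-q/2}.$$

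Lemma 2 and (16) complete the proof. ∎

**Remark 3.** Let $f(x)=F(x/n)$ with $F\in C^l[0,1]$, and let $M_l(x)$ be the centered maximal function of $F^{(l)}$ at $x/n$. On a window of radius $n\delta$, Taylor's formula gives $\omega_l(f,W)\le(2e\delta/l)^lM_l(x)$. Balancing over $\delta\le1/4$, we get

$$\rho^\kappa_f(x)\le C\Big[M_l(x)^{\frac1{2l+1}}\big(\kappa^2/n\big)^{\frac l{2l+1}}+\kappa\sqrt{l/n}\Big],\qquad x\in\Delta_0,\quad\kappa\ge1.$$

Suppose that $\|F^{(l)}\|_p\le L$ with $p>1$. By the maximal theorem, Corollary 1 gives on the grid the rate of [12] for $q\le p(2l+1)$. Theorem 2 gives the same rate without the logarithm for $q\le2$. The constants do not depend on $l$, and the best $l$ may be chosen separately at every point.

## 6 Limits of performance

We now show that the upper bounds have the right order, that they have no pointwise counterpart, and that the centering of the windows is essential.

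For the last point, let $\rho_f^\pm(x)$ be the ideal risk of an oracle that may also use the forward and backward windows of [12, Section 7], that is, windows with $x$ as an endpoint. Such a window is charged the stochastic error $k/\sqrt{|W|}$. This bounds the standard deviation of the least squares estimate at an endpoint.

**Theorem 3.** *Let $n$ exceed an absolute constant, and let $\tilde f$ be any estimate.*

(i) *$\pi_q(n)\ge c$ for all $q\ge1$. For $q>2$, $\pi_q(n)\ge c_q\sqrt{\ln n}$, where $c_q>0$ depends only on $q$.*

(ii) *At the point $x_0=\lfloor n/2\rfloor$,*

$$\sup_f\frac{\mathcal E|\tilde f(x_0)-f(x_0)|}{\rho_f(x_0)}\ge cn^{1/4}.$$

(iii) *For bounded signals,*

$$\sup_{|f|\le1}\mathcal E\max_{x\in\Delta}\frac{|\tilde f(x)-f(x)|}{\rho_f(x)}\ge c\,\frac{\ln n}{\sqrt{\ln\ln n}}.$$

(iv) *For $q>2$ and $\beta=\frac12-\frac1q$,*

$$\sup_f\frac{\mathcal E\|\tilde f-f\|_{q,\Delta}}{\|\rho^\pm_f\|_{q,\Delta_0}}\ge cn^{\beta^2/(1+\beta)}.$$

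Part (i), Corollary 1 and Theorem 2 prove (2). Part (iii) shows that the simultaneous pointwise bound of [12] does not extend to free orders even for signals bounded by $1$.

**Proof.** $1^0$. We use a standard second moment argument.

**Lemma 3.** *Let the differences $f_j-f_0$, $j=1,\dots,M$, have disjoint supports. Suppose that $|f_j-f_0|_2^2\le\ln(M+1)$ and $|f_j(x_j)-f_0(x_j)|\ge a$ for some points $x_j$. Then for one of the signals $f_0,\dots,f_M$, with probability at least $1/4$, the error of $\tilde f$ is at least $a/2$ at one of the points $x_j$.*

**Proof.** Let $P_j$ be the law of $y$ under $f_j$, and let $\bar P=M^{-1}\sum_{j\ge1}P_j$. Then

$$\int(d\bar P/dP_0)^2\,dP_0=M^{-2}\sum_{i,j\ge1}e^{\langle f_i-f_0,\,f_j-f_0\rangle}\le2.$$

Let $\mathcal A=\{\max_j|\tilde f(x_j)-f_0(x_j)|\ge a/2\}$. If $P_0(\mathcal A)\ge1/4$, we are done. Otherwise $\bar P(\mathcal A)\le\sqrt{2P_0(\mathcal A)}<3/4$, so $P_j(\mathcal A^c)>1/4$ for some $j\ge1$. On $\mathcal A^c$ we have $|\tilde f(x_j)-f_j(x_j)|>a/2$. □

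$2^0$. *Proof of* (i). The constant signals $0$ and $n^{-1/2}$ have ideal risk at most $Cn^{-1/2}$ on $\Delta_0$. The Kullback distance between the corresponding laws is at most $1$. The usual two-point bound gives $\pi_q(n)\ge c$.

For $q>2$ take $f_0=0$ and the spikes $f_z=\sqrt{\ln|\Delta|}\,\mathbf 1_{\{z\}}$, $z\in\Delta$. Use $k=1$, with the largest window that avoids $z$, or with the window $\{z\}$ if $x=z$. This gives

$$\rho_{f_z}(x)\le C(1+|x-z|)^{-1/2},\qquad x\in\Delta_0.$$

Since $q>2$, the quantity $n^{1/q}\|\rho_f\|_{q,\Delta_0}$ is bounded in terms of $q$ for all these signals. By Lemma 3, the risk at one of them is at least $cn^{-1/q}\sqrt{\ln n}$.

$3^0$. *Proof of* (ii). Let $P$ be the polynomial (3). Put $f_1=P/2$, and let $f_0$ agree with $f_1$ except that $f_0(x_0)=0$. Then $f_0$ vanishes on $[x_0-m,x_0+m]$, and

$$\rho_{f_0}(x_0)\le(2m+1)^{-1/2},\qquad\rho_{f_1}(x_0)\le\sqrt{(2m+1)/n}.$$

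By Lemma 3 with $M=1$, the expected error at $x_0$ is at least $1/16$ for one of the two signals. It remains to take $m=\lfloor\sqrt n\rfloor$.

$4^0$. *Proof of* (iv). Use the same two signals, now with $m=\lfloor n^{\beta/(1+\beta)}\rfloor$. On $\Delta_0$ we have $\rho^\pm_{f_1}\le C\sqrt{m/n}$.

If $|x-x_0|\le m$, the window from $x$ to the farther end of $[x_0-m,x_0+m]$, with $k=1$, gives $\rho^\pm_{f_0}(x)\le m^{-1/2}$. At the other points of $\Delta_0$, use the longest one-sided window directed away from $x_0$, with $k=2m+1$. This gives $\rho^\pm_{f_0}(x)\le Cm/\sqrt n$. So for both signals

$$n^{1/q}\|\rho_f^\pm\|_{q,\Delta_0}\le C(m^{-\beta}+mn^{-\beta})\le Cm^{-\beta}.$$

For one of them, $n^{1/q}\,\mathcal E\|\tilde f-f\|_{q,\Delta}\ge1/16$.

$5^0$. *Proof of* (iii). Let $N=\lceil\sqrt n\,\rceil$, and let $k$ be the largest odd integer not exceeding $\ln n/(10\ln\ln n)$. Take $\phi$ from (9). Since $|\phi|\le1$ on $[-N,N]$, Chebyshev's bound on the growth of polynomials gives $|\phi|\le(2k)^k\le n^{1/10}$ on $[-kN,kN]$.

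Place $M=\lfloor n^{1/4}\rfloor$ disjoint windows of radius $kN$ in $\Delta$, with centers $x_j$. Let $a=\eta\sqrt{k\ln n/N}$, where $\eta>0$ is a small absolute constant. Define $f_0(x)=a\phi(x-x_j)$ if $N<|x-x_j|\le kN$ for some $j$, and $f_0(x)=0$ otherwise. Put

$$f_j(x)=f_0(x)+a\phi(x-x_j)\mathbf 1\{|x-x_j|\le N\}.$$

For large $n$ all these signals are bounded by $1$. Near each center, each signal either vanishes on the window of radius $N$ or is a polynomial of degree $<k$ on the window of radius $kN$. Hence the ideal risks at the centers are at most $N^{-1/2}$.

Finally, $|f_j-f_0|_2^2\le C\eta^2\ln n\le\ln(M+1)$ for small $\eta$. Lemma 3 bounds the supremum in (iii) from below by $a\sqrt N/8=\eta\sqrt{k\ln n}/8$. ∎

## 7 Concluding remarks

The order of the price is determined for every $q$. Three questions remain open.

* Except for $q=\infty$ (Remark 2), our estimates involve an exhaustive search. We do not know whether (2) can be attained in polynomial time for finite $q$.
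* The estimate of Theorem 2 depends on $q$ and differs from that of Theorem 1. We have not shown that one estimate attains both lines of (2).
* Proposition 1 uses the ordering of the line through the alternating signs behind (4). A multivariate version would need a substitute for this property.

## References

[1] N. Akakpo. Adaptation to anisotropy and inhomogeneity via dyadic piecewise polynomial selection. *Math. Methods Statist.*, 21:1–28, 2012.

[2] M. Berry. Faster than Fourier. In *Quantum Coherence and Reality*, pages 55–65. World Scientific, 1994.

[3] K. Bertin and N. Klutchnikoff. A minimax theory for pointwise density estimation on geometrically complex domains. arXiv:2611.38359, 2026.

[4] K. Bertin, N. Klutchnikoff, and F. Ouimet. A new adaptive local polynomial density estimation procedure on complicated domains. arXiv:2308.01156, 2023.

[5] L. Birgé and P. Massart. An adaptive compression algorithm in Besov spaces. *Constr. Approx.*, 16:1–36, 2000.

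[6] C. de Boor. Divided differences. *Surveys in Approximation Theory*, 1:46–69, 2005.

[7] S. Chatterjee, S. Goswami, and S. S. Mukherjee. A new approach to locally adaptive polynomial regression. arXiv:2412.19802, 2024.

[8] D. Donoho and I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81:425–455, 1994.

[9] S. Efromovich. On global and pointwise adaptive estimation. *Bernoulli*, 4:273–282, 1998.

[10] J. Fan and I. Gijbels. Adaptive order polynomial fitting: bandwidth robustification and bias reduction. *J. Comput. Graph. Statist.*, 4:213–227, 1995.

[11] A. Goldenshluger and O. Lepski. Universal pointwise selection rule in multivariate function estimation. *Bernoulli*, 14:1150–1190, 2008.

[12] A. Goldenshluger and A. Nemirovski. On spatial adaptive estimation of nonparametric regression. *Math. Methods Statist.*, 6:135–170, 1997.

[13] P. Hall and J. Racine. Infinite order cross-validated local polynomial regression. *J. Econometrics*, 185:510–525, 2015.

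[14] O. Lepskii. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 35:454–466, 1990.

[15] O. Lepski. Adaptive estimation over anisotropic functional classes via oracle approach. *Ann. Statist.*, 43:1178–1242, 2015.

[16] O. Lepski and B. Levit. Adaptive minimax estimation of infinitely differentiable functions. *Math. Methods Statist.*, 7:123–156, 1998.

[17] O. Lepski, E. Mammen, and V. Spokoiny. Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.*, 25:929–947, 1997.

[18] A. Nemirovskii. On nonparametric estimation of smooth regression functions. *Sov. J. Comput. Syst. Sci.*, 23(6):1–11, 1985.
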